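# Distributed Consensus with Bounded Quantizer When the Input Has No Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** BQ-CADMM, the bounded-quantizer consensus ADMM of Zhu and Chen, accepts unbounded data and eventually approximates their projected average. This paper asks what it computes when the data come from a law that has no mean. We show that on large networks there is a long phase in which the running averages of almost all agents' messages agree on an explicit deterministic value. For tail index $p<1$, this value depends only on the two tails and the quantizer range. For Cauchy data it is a known function of the location parameter, up to an error proportional to the step size. The agents can therefore recover the location during this phase, although the data average is no more accurate than one observation. On a class of networks containing all vertex-transitive graphs, we give a necessary and sufficient spectral condition for this phase. We determine its duration on expanders and tori, and show that it never occurs on a ring.

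## I. Introduction

A main use of distributed averaging is estimation. Each agent observes a noisy version of a parameter, and averaging over the network removes the noise. When the links carry only finitely many bits, the task is known as quantized consensus [4].

Zhu and Chen [1] proposed BQ-CADMM for this task. It combines the alternating direction method of multipliers (ADMM) with a fixed bounded quantizer and needs no bound on the data. This invites a question: *what does the algorithm agree on if the input is so unbounded that it has no mean?* The average of $n$ Cauchy observations has the same law as one of them, and for heavier tails it diverges. The eventual output is then random however large the network is. We show that a deterministic consensus nevertheless forms at earlier times, and that it is created by the saturation of the quantizer.

*Literature review on bounded transmissions and random input:* Quantized consensus ADMM was studied with a rounding quantizer in [2], a bounded quantizer in [1], and a one-bit quantizer in [3]. Other schemes with bounded transmissions appear in [5]–[7]. The consensus theorems in these works describe the limit of many iterations on a given network, and relate that limit to the sample average. For i.i.d. input, linear averaging on large graphs has been analyzed under moment assumptions [8], [9]. The related divisible sandpile has been studied with heavy-tailed masses [10], [11], where the questions are stabilization and random scaling limits. We know of no earlier deterministic limit for an averaging algorithm whose input has no mean.

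Our proofs borrow two ideas. The cumulative message plays the role of the sandpile odometer, which Levine and Peres controlled by comparison arguments [12]. Our comparison function is a superposition of Green's functions, as in the homogenization of perforated domains and obstacle problems [13]–[15]. Here the data select the "holes," which disappear as the algorithm runs. The resulting balance equation resembles that of Huber's estimator [16], with clipping levels set by the dynamics.

*Summary of contributions:* We analyze the unmodified algorithm with i.i.d. data satisfying $\Pr(\pm r_i>x)\sim\gamma_\pm x^{-p}$, where $0<p\le1$, and with quantizer range $[-L,L]$. For $p<1$, the running averages concentrate at

$$c^*=L\,\frac{\gamma_+^{1/(1-p)}-\gamma_-^{1/(1-p)}}{\gamma_+^{1/(1-p)}+\gamma_-^{1/(1-p)}}. \tag{1}$$

This value does not involve the step size, the quantizer resolution or the topology. For Cauchy-type data we obtain a corresponding formula, from which each agent can estimate the location. Theorem 2 identifies exactly when concentration occurs on homogeneous networks. With a fixed step size, it occurs at iteration $k$ precisely when $1\ll k\ll n^{1/p}$ on bounded-degree expanders, and when $1\ll k\ll n^{1/p}\log n$ on the two-dimensional torus.

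*Organization of the paper:* Section II describes the model. Section III defines the consensus value and proves the main theorem. Section IV evaluates the criterion on specific networks, and Section V concludes.

*Notations:* We write $[y]_a^b$ for the projection of $y$ onto $[a,b]$, $y_+=\max\{y,0\}$, and $\mathbf 1$ for the all-one vector. The norm is Euclidean, and $\preceq$ is the semidefinite order. For positive sequences, $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that both $a/b$ and $b/a$ are bounded.

## II. BQ-CADMM with Heavy-Tailed Input

### A. Network Model

The network is a connected undirected graph with $n\ge2$ agents, $m$ edges, neighbor sets $\mathcal N_i$ and maximum degree $d$. Its Laplacian $L_-$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2d$. For $\tau>0$ and the tail index $p\in(0,1]$, define

$$P_\tau=(I+\tau L_-)^{-1},\qquad V(\tau)=\frac{n}{\operatorname{tr}P_\tau},\qquad T(\tau)=\tau V(\tau)^{1/p-1},$$

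$$\eta(\tau)=\frac1n\sum_{j=1}^n\frac{[P_\tau^2]_{jj}}{[P_\tau]_{jj}}.$$

A family of networks is *homogeneous* if there is $\kappa\geq1$ such that $\kappa^{-1}\le V(\tau)[P_\tau]_{jj}\le\kappa$ for all its members, all $j$ and all $\tau$. Vertex-transitive graphs satisfy this with $\kappa=1$. On a homogeneous family, $\eta$ is within a factor $\kappa$ of the spectral ratio

$$\frac{\operatorname{tr}P_\tau^2}{\operatorname{tr}P_\tau}=\frac{\sum_j(1+\tau\lambda_j)^{-2}}{\sum_j(1+\tau\lambda_j)^{-1}}. \tag{2}$$

**Lemma 1.** The matrix $P_\tau$ is symmetric, has nonnegative entries and unit row sums, and satisfies $0\prec P_\tau\preceq I$. The function $T$ is an increasing bijection of $(0,\infty)$. For $M\ge1$,

$$M\le \frac{T(\tau)}{T(\tau/M)}\le M^{1/p},\qquad \eta(\tau/M)\le M^2\eta(\tau). \tag{3}$$

*Proof:* The first claims follow from $P_\tau=\int_0^\infty e^{-t}e^{-t\tau L_-}\,dt$. Comparing eigenvalues gives $P_\tau\preceq P_{\tau/M}\preceq MP_\tau$ and $P_{\tau/M}^2\preceq M^2P_\tau^2$. These imply (3), and (3) together with continuity shows that $T$ is an increasing bijection. ∎

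### B. BQ-CADMM for Distributed Average Consensus

Let $\mathcal Q_b:\mathbb R\to[-L,L]$ be nondecreasing, with $\mathcal Q_b(\pm L)=\pm L$. The main example is the *uniform quantizer* of [1], which rounds $[x]_{-L}^L$ to the nearest multiple of $\Delta$, where $L/\Delta$ is an integer. Another is the *one-bit quantizer* of [3], equal to $L$ for $x>0$ and to $-L$ otherwise.

Starting from $x_i^0=\alpha_i^0=0$, with step size $\rho>0$ and messages $q_i^k=\mathcal Q_b(x_i^k)$, BQ-CADMM iterates

$$\begin{aligned}
x_i^{k+1}&=\frac{1}{1+2\rho|\mathcal N_i|}\Big(\rho\sum_{j\in\mathcal N_i}(q_i^k+q_j^k)-\alpha_i^k+r_i\Big),\\
\alpha_i^{k+1}&=\alpha_i^k+\rho\sum_{j\in\mathcal N_i}(q_i^{k+1}-q_j^{k+1}).
\end{aligned} \tag{4}$$

Because the messages may cycle, [1] suggests reading the output from their running average. We write

$$u^k=\sum_{s=1}^kq^s,\qquad \bar q^k=\frac{u^k}{k},\qquad K=\rho L_-,$$

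so that $\alpha^k=Ku^k$. The following known result serves only for comparison.

**Theorem 1** (from [1, Theorem 2]). Fix the network and the data, with average $\bar r$, and use the uniform quantizer. As $k\to\infty$, all $\bar q_i^k$ tend to one value. Its distance from $[\bar r]_{-L}^L$ is at most $(1+4\rho m/n)\max\{\Delta/2,\ 4\rho nL/(1+2\rho n)\}$.

### C. Input Model

The data are independent copies of a random variable $r$ such that, as $x\to\infty$,

$$x^p\Pr(r>x)\to\gamma_+,\qquad x^p\Pr(r<-x)\to\gamma_-,\qquad 0<\gamma_\pm<\infty.$$

If $p=1$, we also assume that $\gamma_+=\gamma_-=\gamma$ and that $\mu=\lim_{x\to\infty}\mathbb E[r]_{-x}^x$ exists and is finite. The Cauchy law with location $\mu$ and scale $\pi\gamma$ is an example. In all cases $r$ has no mean.

**Lemma 2.** There is a constant $C_0$ such that, for all $x>0$,

$$\Pr(|r|>x)\le C_0x^{-p},\quad \big|\mathbb E\,r1_{\{|r|\le x\}}\big|\le C_0x^{1-p},\quad \mathbb E\min\{r^2,x^2\}\le C_0x^{2-p}.$$

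For fixed $a,b>0$ and $x\to\infty$,

$$x^{p-1}\,\mathbb E[r]_{-bx}^{ax}\to h(a,b)\triangleq\begin{cases}(\gamma_+a^{1-p}-\gamma_-b^{1-p})/(1-p),&p<1,\\ \mu+\gamma\log(a/b),&p=1.\end{cases}$$

*Proof:* See the Appendix. ∎

## III. Distributed Consensus without a Mean

### A. The Consensus Value

We first give an informal explanation, which the proofs do not use. Suppose most agents send $c$ on average. An agent with a huge positive datum keeps sending $L$, so it passes its datum to the network at a rate proportional to $L-c$. For a huge negative datum the rate is proportional to $L+c$. The network thus sees the data clipped at two levels in the ratio $(L-c):(L+c)$.

For $p<1$ the clipped mean diverges unless $h(L-c,L+c)=0$, and this equation gives (1). For $p=1$ the clipped mean tends to $\mu-\ell(c)$, where

$$\ell(c)=\gamma\log\frac{L+c}{L-c}.$$

Consistency then requires $c=\mathcal Q_b(\mu-\ell(c))$, with the jumps of $\mathcal Q_b$ filled in.

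To define this solution precisely, consider the strictly increasing function $z\mapsto\mathcal Q_b(z)-L\tanh\frac{\mu-z}{2\gamma}$. It changes sign at a unique point $z_\mu\in[-L,L]$. Set $F(\mu)=L\tanh\frac{\mu-z_\mu}{2\gamma}$. Taking one-sided limits at $z_\mu$ gives

$$z_\mu=\mu-\ell(F(\mu)),\qquad \mathcal Q_b(z)\le F(\mu)\le\mathcal Q_b(z')\quad\text{for }z<z_\mu<z'. \tag{5}$$

The function $F$ is nondecreasing. Indeed, $\mu<\mu'$ and $F(\mu)>F(\mu')$ would give $z_\mu<z_{\mu'}$, and any point between these two would contradict (5).

### B. A Comparison Principle for BQ-CADMM

The next two lemmas are deterministic. Put $\beta_0=6\rho dL$.

**Lemma 3.** Let $s\ge1$ and $|\theta|\le L$. If $x_i^s\ge\theta$, then $\alpha_i^s\le r_i-\theta+\beta_0$. If $x_i^s\le\theta$, then $\alpha_i^s\ge r_i-\theta-\beta_0$.

*Proof:* Eliminating $\alpha_i^{s-1}$ from (4) gives

$$\alpha_i^s=r_i-(1+2\rho|\mathcal N_i|)x_i^s+\rho\sum_{j\in\mathcal N_i}(q_i^{s-1}+q_j^{s-1}+q_i^s-q_j^s).$$

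The last term has absolute value at most $4\rho dL$, and $2\rho|\mathcal N_i||\theta|\le2\rho dL$. ∎

Given $\tau>0$ and $k\geq 1$, we abbreviate

$$\lambda=\rho/\tau,\quad P=P_\tau,\quad G=(K+\lambda I)^{-1}=P/\lambda,\quad g_j=G_{jj},\quad A_j=k/g_j.$$

Note that $KG=I-P$. The number $A_j$ is the scale at which the datum of agent $j$ is clipped.

**Lemma 4.** Let $c\in(-L,L)$, $a=L-c$, $b=L+c$ and $\delta\in(0,1)$. Let $S$ be a set of agents such that $|r_j|\le\delta\min\{a,b\}A_j$ for all $j\notin S$. Define

$$\zeta_j^s=[r_j]_{-bs/g_j}^{as/g_j},\qquad y_j=r_j1_{\{j\notin S\}},$$

$$H_i=\sum_{j\in S}\frac{G_{ij}}{g_j},\qquad \omega_i=\frac{2L(H_i-1)}{g_i}1_{\{i\in S\}}\ \ge0.$$

There is a vector $\psi\in[0,2Lk]^n$ such that, for all $i$,

$$\bar q_i^k\le c+2L\delta+2LH_i+(G\omega)_i+\psi_i/k. \tag{6}$$

Moreover, if $\psi_i>0$, then there is an integer $s\in(\delta k,k]$ with $q_i^s>\max\{-L,\,c-2LH_i\}$ and

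$$(K\psi)_i\le\alpha_i^s-r_i+(P\zeta^s)_i+(KGy)_i+k(P\omega)_i. \tag{7}$$

*Proof:* See the Appendix. ∎

### C. Main Result

Fix the quantizer and the law of $r$. We consider any sequence of instances, each consisting of a network, a step size $\rho$ and an iteration count $k\ge1$. All limits are taken along this sequence. Assume

$$\beta\triangleq\limsup 6\rho dL<\infty.$$

Define $\mathcal C=\{c^*\}$ if $p<1$, and $\mathcal C=[F(\mu-\beta),F(\mu+\beta)]$ if $p=1$. In both cases $\mathcal C$ is a compact subset of $(-L,L)$.

**Theorem 2.** Let $\tau_*$ solve $T(\tau_*)=\rho k$, and let $\eta_*=\eta(\tau_*)$.

- *Concentrated case.* Suppose that $\eta_*\to0$, and that either $p=1$ or the networks are homogeneous. Then
$$\frac1n\sum_{i=1}^n\mathbb E\operatorname{dist}(\bar q_i^k,\mathcal C)\to0. \tag{8}$$

- *Dispersed case.* Suppose that $\liminf\eta_*>0$ and the networks are homogeneous. Then, for every $\delta>0$ and both choices of sign,
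$$\liminf\frac1n\sum_{i=1}^n\Pr(\pm\bar q_i^k\ge L-\delta)>0. \tag{9}$$

In particular, on homogeneous networks (8) holds if and only if $\eta_*\to0$.

*Proof:* For a value of $\tau$ chosen below, put

$$V=V(\tau),\qquad A=k\lambda V,\qquad w=A^{1-p},\qquad N=A^p/V.$$

The definitions give

$$k\lambda=Nw,\qquad A_j=\frac{k\lambda}{P_{jj}},\qquad N=\Big(\frac{\rho k}{T(\tau)}\Big)^p. \tag{10}$$

***Concentrated case:*** Take $M=\eta_*^{-1/4}$ and $\tau=\tau_*/M$. By (3) and (10), $M^p\le N\le M$ and $\eta(\tau)\le M^{-2}$. Hence

$$N\to\infty,\qquad N\eta(\tau)\to0. \tag{11}$$

Since $A^p=NV\geq1$, we have $w\ge1$, and $P_{jj}\le1$ gives $A_j\ge N$. We also have

$$w/\kappa\le A_j^{1-p}\le\kappa w. \tag{12}$$

For $p<1$ this follows from homogeneity. For $p=1$ it holds on every network with $\kappa=1$.

Let $c_1=\max\mathcal C$. Fix $c\in(c_1,L)$ and $\delta\in(0,1)$, and set $a=L-c$, $b=L+c$. Fix also $0<\varepsilon\le\min\{1,\delta a,\delta b\}$. Apply Lemma 4 with

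$$S=\{j:|r_j|>\varepsilon A_j\}.$$

The $O(\cdot)$ and $o(\cdot)$ terms below may depend on $c,\delta,\varepsilon$. They are uniform in the agents and in $s\in(\delta k,k]$.

*Step 1: The agents in $S$ interact weakly.* By Lemma 2, (10) and (12),

$$\Pr(j\in S)/g_j=O(w/k)=O(\lambda/N).$$

The rows of $G$ sum to $1/\lambda$, so $\mathbb EH_i=O(1/N)$. For $i\in S$, we have $H_i-1=\sum_{j\in S\setminus\{i\}}G_{ij}/g_j$, and this sum is independent of $r_i$. Thus $\mathbb E\omega_i=O(\lambda/N^2)$. Consequently,

$$\mathbb EH_i=o(1),\qquad \mathbb E(G\omega)_i=o(1),\qquad k\,\mathbb E(P\omega)_i=o(w). \tag{13}$$

*Step 2: Local averages of the clipped data concentrate.* Let $\bar\zeta^s=\mathbb E\zeta^s$ and

$$Z_i=\max_{\delta k<s\le k}\big|(P(\zeta^s-\bar\zeta^s))_i\big|.$$

Suppose a random vector $\xi$ has independent entries with $\mathbb E\xi_j^2\le vA_j^{2-p}$. Then (10) and (12) give

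$$\frac1n\mathbb E\|P(\xi-\mathbb E\xi)\|^2\le\frac{v\kappa w}{n}\sum_j[P^2]_{jj}A_j=v\kappa w^2N\eta(\tau).$$

Let $s_0$ be the least integer exceeding $\delta k$. By Lemma 2, the vector $\zeta^{s_0}$ satisfies the hypothesis with $v=O(1)$. For $s_0<s\le k$,

$$|\zeta_j^s-\zeta_j^{s-1}|\le(2LA_j/k)1_{\{j\in S\}},$$

so $\zeta^s-\zeta^{s-1}$ satisfies it with $v=O(k^{-2})$. Bound $Z_i$ by the sum of the absolute contributions of $\zeta^{s_0}$ and of these at most $k$ increments. Minkowski's inequality and (11) yield

$$\frac1n\mathbb E\|Z\|^2=O\big(w^2N\eta(\tau)\big)=o(w^2). \tag{14}$$

*Step 3: The drift is negative.* We claim that there is $\nu>0$, independent of $\varepsilon$, with the following property. Eventually, for every $i$ with $\psi_i>0$ and the corresponding $s$ from Lemma 4,

$$\alpha_i^s-r_i+(P\bar\zeta^s)_i\le-\nu w+2L\,1_{\{2LH_i>c-c_1\}}. \tag{15}$$

Note that $x_i^s\ge-L$ because $q_i^s>-L$, and that $s/g_j\ge\delta A_j\to\infty$.

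Let $p<1$. Then $h(a,b)<0$ because $c>c^*$. Lemma 2 and (12) eventually give $\bar\zeta_j^s\le-\delta|h(a,b)|w/(2\kappa)$. Lemma 3 gives $\alpha_i^s-r_i\le L+\beta_0$. Since $w\to\infty$, (15) holds with $\nu=\delta|h(a,b)|/(4\kappa)$.

Let $p=1$. Then $w=1$ and $\bar\zeta_j^s=\mu-\ell(c)+o(1)$. Put $\theta=z_{\mu+\beta}=\mu+\beta-\ell(c_1)$. If $2LH_i\le c-c_1$, then $q_i^s>c_1$, and (5) forces $x_i^s\ge\theta$. In that case Lemma 3 gives $\alpha_i^s-r_i\le\beta_0-\theta$. Otherwise it gives $\alpha_i^s-r_i\le\beta_0+L\le\beta_0-\theta+2L$. Since $\beta_0\le\beta+o(1)$, (15) holds with $\nu=(\ell(c)-\ell(c_1))/2$.

*Step 4: The excess $\psi$ is small.* By (7) and (15), whenever $\psi_i>0$,

$$(K\psi)_i\le-\nu w+(KGy)_i+R_i,$$

where $R_i=Z_i+k(P\omega)_i+2L\,1_{\{2LH_i>c-c_1\}}\geq0$. By (13), (14) and Markov's inequality, $\sum_i\mathbb ER_i=o(nw)$.

Multiply the inequality by $\psi_i$ and sum over $i$. Since $K\succeq0$ and $GKG\preceq G$, we have $\psi^\top KGy\le\psi^\top K\psi+\frac14y^\top Gy$. The terms $\psi^\top K\psi$ cancel, leaving

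$$\nu w\sum_i\psi_i\le\tfrac14y^\top Gy+2Lk\sum_iR_i.$$

By independence, Lemma 2 and (12),

$$\mathbb E\,y^\top Gy\le\sum_jg_j\mathbb Ey_j^2+\frac{\|\mathbb Ey\|^2}{\lambda}\le C_0\kappa\varepsilon\,nkw+O\Big(\frac{nkw}{N}\Big).$$

Combining these two bounds with (6) and (13), we obtain

$$\limsup\frac1n\sum_i\mathbb E(\bar q_i^k-c)_+\le2L\delta+\frac{C_0\kappa\varepsilon}{4\nu}.$$

Let $\varepsilon\downarrow0$, then $\delta\downarrow0$, then $c\downarrow c_1$. This proves the upper half of (8).

For the lower half, replace $r$ by $-r$ and $\mathcal Q_b(x)$ by $-\mathcal Q_b(-x)$. The assumptions are preserved, while all iterates and the set $\mathcal C$ change sign.

***Dispersed case:*** By the same symmetry it suffices to treat the sign $+$. Take $\tau=\tau_*$, so that $N=1$, $k\lambda=w\ge1$ and $V=A^p$. The ratio (2) is eventually at least some $\eta_0>0$. It is enough to find, within every subsequence, a further subsequence on which (9) holds. We may therefore assume that $A$ is bounded or that $A\to\infty$.

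Now let $\psi=Lk\mathbf 1-u^k\in[0,2Lk]^n$, and fix a constant $B$ that eventually exceeds $L+\beta_0$. If $\psi_i>0$, let $s\in\{1,\dots,k\}$ be the last time with $q_i^s<L$. Then $x_i^s\le L$, and $\alpha_i$ does not decrease between times $s$ and $k$. As $K\psi=-\alpha^k$, Lemma 3 gives

$$(K\psi)_i\le B-r_i\quad\text{whenever }\psi_i>0. \tag{16}$$

We will bias the data upward on sets of $O(V)$ agents, at a bounded cost in probability.

*Step 1: A biased law.* Fix $\varepsilon\in(0,1)$. We construct a density $\varphi$ with respect to the law of $r$, and a level $t$. Under the biased law, let $\sigma^2$ and $B+J$ be the variance and the mean of $\min\{r,t\}$. The construction will ensure that eventually

$$w+\sigma^2/A\le2\varepsilon J,\qquad \mathbb E\varphi(r)^2\le1+C_\varepsilon/V, \tag{17}$$

for a constant $C_\varepsilon$.

If $A$ is bounded, so are $w$ and $V$. Take $t=B+\varepsilon^{-1}\sup w$ and $\varphi=1_{\{r>t\}}/\Pr(r>t)$. Then $\sigma=0$ and (17) holds.

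If $A\to\infty$, take $t=\varepsilon A$ and, for a constant $\Lambda$,

$$\varphi=\Big(1-\frac\Lambda V\Big)\frac{1_{\{r\ge-A\}}}{\Pr(r\ge-A)}+\frac\Lambda V\,\frac{1_{\{r>t\}}}{\Pr(r>t)}.$$

Since $\mathbb E\min\{r,t\}1_{\{r\ge-A\}}\ge\mathbb E[r]_{-A}^{t}$, Lemma 2 eventually gives

$$J\ge(\Lambda\varepsilon-C_1)w,\qquad \sigma^2\le(\Lambda\varepsilon^2+2C_0)Aw,$$

where $C_1$ does not depend on $\Lambda$. A large $\Lambda$ gives the first part of (17). The second part follows from

$$\mathbb E\varphi^2\le\frac1{\Pr(r\ge-A)}+\frac{\Lambda^2}{V^2\Pr(r>t)}=1+O(1/V).$$

*Step 2: Cutoff vectors.* For each agent $j$, define $f_i^j=(VP_{ij}-\eta_0/4)_+$. Since $\sum_iVP_{ij}=V$, the support of $f^j$ has at most $4V/\eta_0$ elements. The inequality $(x-e)_+^2\ge x^2-2ex$, valid for $x,e\ge0$, gives

$$\Sigma\triangleq\sum_{i,j}(f_i^j)^2\ge V^2\operatorname{tr}P^2-\frac{\eta_0nV}{2}\ge\frac{\eta_0nV}{2}.$$

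Also, $\sum_j(f_i^j)^2\le V^2[P^2]_{ii}\le V^2P_{ii}\le\kappa V$. Thus the weights $W_{ij}=(f_i^j)^2/\Sigma$ sum to one and satisfy

$$\sum_jW_{ij}\le\frac{2\kappa}{\eta_0n}. \tag{18}$$

The map $x\mapsto(x-\eta_0/4)_+$ is 1-Lipschitz and fixes zero, so it does not increase the quadratic form of $K+\lambda I$. Hence

$$\sum_j(f^j)^\top(K+\lambda I)f^j\le V^2\lambda\operatorname{tr}P=\lambda nV\le2\lambda\Sigma/\eta_0. \tag{19}$$

*Step 3: The bias drives the output to $L$.* Let $\Pr_j$ and $\mathbb E_j$ refer to independent data having the biased law on the support of $f=f^j$, and the original law elsewhere. Set $v_i=f_i\psi_i$ and $\xi_i=f_i(\min\{r_i,t\}-B-J)$. On every edge $\{i,l\}$,

$$(\psi_i-\psi_l)(f_i^2\psi_i-f_l^2\psi_l)=(v_i-v_l)^2-\psi_i\psi_l(f_i-f_l)^2.$$

Multiplying (16) by $f_i^2\psi_i$ and summing therefore gives

$$v^\top Kv-4L^2k^2f^\top Kf\le-J\sum_if_i^2\psi_i-v^\top\xi.$$

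We have $-v^\top\xi\le v^\top(K+\lambda I)v+\frac14\xi^\top G\xi$ and $\|v\|\le2Lk\|f\|$. It follows that

$$J\sum_if_i^2\psi_i\le4L^2k^2f^\top(K+\lambda I)f+\tfrac14\xi^\top G\xi.$$

Under $\Pr_j$ the entries of $\xi$ are independent and centered. Since $g_i\le\kappa k/A$, we get $\mathbb E_j\xi^\top G\xi\le\kappa k\sigma^2\|f\|^2/A$. Summing over $j$ and using (19) and (17),

$$\sum_{i,j}W_{ij}\,\frac{\mathbb E_j\psi_i}{k}\le\frac1J\Big(\frac{8L^2w}{\eta_0}+\frac{\kappa\sigma^2}{4A}\Big)\le2\varepsilon\max\Big\{\frac{8L^2}{\eta_0},\frac\kappa4\Big\}.$$

Choose $\varepsilon$ so that the right side is at most $\delta/2$. Let $E_i=\{\psi_i\le\delta k\}=\{\bar q_i^k\ge L-\delta\}$. Markov's inequality gives $\sum_{i,j}W_{ij}\Pr_j(E_i)\ge\frac12$.

*Step 4: Removing the bias.* By Cauchy–Schwarz, (17) and the bound on the support,

$$\Pr\nolimits_j(E_i)^2\le(1+C_\varepsilon/V)^{4V/\eta_0}\Pr(E_i)\le e^{4C_\varepsilon/\eta_0}\Pr(E_i).$$

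Jensen's inequality then gives $\sum_{i,j}W_{ij}\Pr(E_i)\ge\frac14e^{-4C_\varepsilon/\eta_0}$. By (18),

$$\frac1n\sum_i\Pr(E_i)\ge\frac{\eta_0}{8\kappa}e^{-4C_\varepsilon/\eta_0},$$

which proves (9). Finally, if $\eta_*\not\to0$, then (9) holds along a subsequence, and this rules out (8). ∎

**Remark 1.** For $p<1$ the limit is exact even with a coarse quantizer. If $p=\frac12$ and $\gamma_+=2\gamma_-$, the running averages concentrate at $3L/5$, which need not be a quantization level. Adding a fixed constant to every datum does not change this value.

**Remark 2.** For $p=1$, the set $\mathcal C$ is a single point when $\beta=0$. The step sizes $\rho\le\Delta/(8nL)$ proposed in [1] for accuracy give $\beta=0$ whenever $d\ll n$, and $\beta\le3\Delta/4$ on all networks. For the uniform quantizer, $\mathcal C$ also reduces to an interior level $c$ whenever $|\mu-c-\ell(c)|\le\Delta/2-\beta$.

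Theorem 2 lets an agent estimate $\mu$ from its own messages when $\gamma$ is known.

**Corollary 1.** Let $p=1$, $\eta_*\to0$ and $\delta>0$.

a) With the uniform quantizer, set $\hat\mu_i=\bar q_i^k+\ell(\bar q_i^k)$. The expected fraction of agents with $|\hat\mu_i-\mu|>\Delta/2+\beta+\delta$ tends to zero.

b) With the one-bit quantizer, set $\hat\mu_i=\ell(\bar q_i^k)$. The expected fraction of agents with $|\hat\mu_i-\mu|>\beta+\delta$ tends to zero.

*Proof:* For the uniform quantizer, (5) gives $|F(\mu')-z_{\mu'}|\le\Delta/2$ for every $\mu'$. Hence $|F(\mu')+\ell(F(\mu'))-\mu'|\le\Delta/2$. For the one-bit quantizer, $z_{\mu'}=0$ and so $\ell(F(\mu'))=\mu'$. Take $\mu'=\mu\pm\beta$ and apply (8), noting that both estimators are continuous and increasing on $(-L,L)$. ∎

For Cauchy data and $\beta=0$, the one-bit estimate is therefore consistent, whereas the exact average $\bar r$ is not.

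## IV. Network Topology and Stopping Time

We now translate the condition $\eta_*\to0$ into a range of iterations. Put $\hat k=\rho dk$. Call a family of networks an *expander family* if $\lambda_2\ge\kappa_0d$ for a fixed $\kappa_0>0$. Complete graphs are included. Tori have equal side lengths of at least three, and a fixed dimension $D$.

**Corollary 2.** Assume $\beta<\infty$.

a) On expander families, and on tori with $D\ge3$, (8) holds if and only if $1\ll\hat k\ll n^{1/p}$.

b) On tori with $D=2$, (8) holds if and only if $1\ll\hat k\ll n^{1/p}\log n$.

c) On rings, (9) holds for every choice of $k$.

d) If $p=1$, then (8) holds on arbitrary networks whenever $1/\lambda_2\ll\rho k\ll n^2/m$. For stars this range is $1\ll\rho k\ll n$.

*Proof:* Put $t=\tau d$. Tori and rings are vertex-transitive. On an expander, $[P_\tau]_{jj}-1/n$ lies between $(1-1/n)/(1+2t)$ and $(1-1/n)/(1+\kappa_0t)$. So the families in a)–c) are homogeneous, and we may work with the ratio (2). This ratio is at least $1/(1+2t)$, so it can vanish only if $t\to\infty$.

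On an expander, all nonzero eigenvalues are comparable to $d$. On a torus they are comparable to $\|z\|^2n^{-2/D}$, where $z$ runs over the integer points of a centered cube of side $n^{1/D}$. Comparing sums with integrals gives, for $t\ge2$:

| Network | $\operatorname{tr}P_\tau$ | $\operatorname{tr}P_\tau^2$ |
|---|---|---|
| Expander | $\asymp1+n/t$ | $\asymp1+n/t^2$ |
| Torus, $D\ge3$ | $\asymp1+n/t$ | between $1$ and $O(1+nt^{-3/2})$ |
| Torus, $D=2$ | $\asymp1+(n/t)\log\min\{t,n\}$ | $\asymp1+n/t$ |
| Ring | $\asymp1+n/\sqrt t$ | $\asymp1+n/\sqrt t$ |

On rings the ratio is bounded below, which proves c). In the other cases it vanishes exactly when $1\ll t\ll t_1$, where $t_1=n$ in a) and $t_1=n\log n$ in b).

At $t=1$ we have $dT(\tau)\asymp1$. At $t=t_1$ we have $V\asymp n$, and so $dT(\tau)\asymp t_1n^{1/p-1}$. Since $\hat k=dT(\tau_*)$, (3) shows that $1\ll\tau_*d\ll t_1$ is equivalent to $1\ll\hat k\ll t_1n^{1/p-1}$. This proves a) and b).

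For d), we have $\tau_*=\rho k$. The spectral decomposition gives $[P_\tau^2]_{jj}\le1/n+[P_\tau]_{jj}/(1+\tau\lambda_2)$. Jensen's inequality gives $[P_\tau]_{jj}\ge1/(1+\tau|\mathcal N_j|)$. Therefore

$$\eta_*\le\frac1{1+\rho k\lambda_2}+\frac1n+\frac{2\rho km}{n^2}.$$

Since $\lambda_2\le2m/(n-1)$, the hypothesis forces $n\to\infty$, and all three terms vanish. ∎

With Cauchy data on any of the families in a) and b), the number of iterations thus has an upper limit as well as a lower one. Running the algorithm beyond the stated range destroys the concentration behind Corollary 1.

## V. Conclusion and Discussion

When its input has no mean, BQ-CADMM can reach a deterministic consensus long before it reaches its final value. Saturation limits how fast extreme data enter the network, and the balance between the two tails fixes the consensus value. On homogeneous networks, the Laplacian spectrum decides exactly when this happens.

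The results concern running averages and give no rate of convergence. For $p=1$ and $\beta>0$ they may locate the output only within an interval. Outside homogeneous networks we have only a sufficient condition, and only for $p=1$. A criterion for all networks remains open, as does the limiting law of the output on rings.

## Appendix

*Proof of Lemma 2:* The first bound follows from the tail assumption. The third follows from $\mathbb E\min\{r^2,x^2\}=\int_0^x2t\Pr(|r|>t)\,dt$.

For $p<1$, the second bound follows from $\mathbb E|r|1_{\{|r|\le x\}}\le\int_0^x\Pr(|r|>t)\,dt$. For $p=1$, the function $x\mapsto\mathbb E[r]_{-x}^x$ is bounded. It differs from $\mathbb E\,r1_{\{|r|\le x\}}$ by at most $x\Pr(|r|>x)$, which is also bounded.

Finally,

$$\mathbb E[r]_{-bx}^{ax}=\int_0^{ax}\Pr(r>t)\,dt-\int_0^{bx}\Pr(r<-t)\,dt.$$

For $p<1$, integrating the tail asymptotics gives the limit. For $p=1$, subtract $\mathbb E[r]_{-x}^x$. The remaining integrals, from $x$ to $ax$ and from $x$ to $bx$, tend to $\gamma\log a$ and $\gamma\log b$. ∎

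*Proof of Lemma 4:* Let $\chi_j^s=\zeta_j^s1_{\{j\in S\}}$, so that $\chi^0=0$. For $s=0,\dots,k$, define the comparison function

$$U^s=(2L\delta k+cs)\mathbf 1+G(\chi^s+s\omega).$$

We first bound its increments. Let $e=\chi^s-\chi^{s-1}$ and $f=G(e+\omega)$, so that $U^s-U^{s-1}=c\mathbf 1+f$. The vector $e$ is supported on $S$, and $-b/g_j\le e_j\le a/g_j$. Since $G$ and $\omega$ are nonnegative, $f_i\ge-2LH_i$ for all $i$. For $i\in S$, the definition of $\omega$ gives

$$f_i\ge g_ie_i+g_i\omega_i-2L\sum_{j\in S\setminus\{i\}}\frac{G_{ij}}{g_j}=g_ie_i\ge-b. \tag{20}$$

At a negative minimum of $f$ we have $((K+\lambda I)f)_i<0$. This quantity equals $e_i+\omega_i$, which vanishes outside $S$. Hence a negative minimum is attained in $S$, and $f\ge-b$ everywhere. We conclude that

$$U_i^s-U_i^{s-1}\ge\max\{-L,\ c-2LH_i\}. \tag{21}$$

Summing (21) and (20) over time gives

$$U_i^s\ge2L\delta k-Ls\ \text{ for all }i,\qquad U_i^s\ge cs+g_i\zeta_i^s\ \text{ for }i\in S. \tag{22}$$

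Now define

$$\psi_i=\max_{0\le s\le k}(u_i^s-U_i^s)_+.$$

Since $u_i^s\le Ls$, (22) gives $\psi_i\le2Lk$. Inequality (6) follows from $u^k\le U^k+\psi$ and $(G\chi^k)_i\le2LkH_i$.

Suppose that $\psi_i>0$, and let $s$ be the first time at which the maximum is attained. Then $U_i^s<Ls$, so $s>\delta k$ by (22). Because $s$ is the first maximizer, $q_i^s>U_i^s-U_i^{s-1}$. Together with (21), this gives the stated bound on $q_i^s$.

Since $s>\delta k$, no datum outside $S$ is clipped at time $s$, and therefore $\chi^s=\zeta^s-y$. We also have $r_i\le\zeta_i^s$. Otherwise $i\in S$ and $\zeta_i^s=as/g_i$, and (22) would give $U_i^s\ge Ls$.

Finally, $\psi_j\ge u_j^s-U_j^s$ for all $j$, with equality at $j=i$. Hence

$$\begin{aligned}
(K\psi)_i&\le(Ku^s)_i-(KU^s)_i\\
&=\alpha_i^s-\big((I-P)(\zeta^s-y+s\omega)\big)_i\\
&\le\alpha_i^s-r_i+(P\zeta^s)_i+(KGy)_i+k(P\omega)_i,
\end{aligned}$$

which is (7). ∎

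## References

[1] S. Zhu and B. Chen, "Distributed average consensus with bounded quantizer and unbounded input," arXiv:1602.04193.

[2] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," arXiv:1502.01053.

[3] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," arXiv:1612.01904.

[4] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[5] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Quantized data and random link failures," arXiv:0712.1609.

[6] C.-S. Lee, N. Michelusi, and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611.

[7] S. Dasarathan, C. Tepedelenlioğlu, M. Banavar, and A. Spanias, "Non-linear distributed average consensus using bounded transmissions," arXiv:1302.5371.

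[8] D. Elboim, Y. Peres, and R. Peretz, "The edge-averaging process on graphs with random initial opinions," *Proc. Natl. Acad. Sci. USA*, 2025.

[9] J. Zuo, "Edge-averaging dynamics on finite graphs: Moment dependence," arXiv:2605.08783.

[10] A. Bou-Rabee, Y. Peres, and E. Sava-Huss, "Divisible sandpiles via random walks in random scenery," arXiv:2604.13968.

[11] A. Cipriani, R. S. Hazra, and W. M. Ruszel, "The divisible sandpile with heavy-tailed variables," *Stochastic Process. Appl.*, vol. 128, 2018.

[12] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, vol. 30, 2009.

[13] D. Cioranescu and F. Murat, "Un terme étrange venu d'ailleurs," in *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Pitman, 1982.

[14] L. A. Caffarelli and A. Mellet, "Random homogenization of an obstacle problem," arXiv:math/0703007.

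[15] A. Giunti, R. Höfer, and J. J. L. Velázquez, "Homogenization for the Poisson equation in randomly perforated domains under minimal assumptions on the size of the holes," arXiv:1803.10214.

[16] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.
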